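\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\fN}{\mathfrak N}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exa}[theorem]{Example}

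\begin{document}

\title[Convergence of gradient methods for residual ReLU networks]
{On the convergence of gradient methods in shallow residual ReLU neural network optimization landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this article, we remove the boundedness assumption from the convergence theory of gradient methods for residual artificial neural networks (ANNs) with one hidden ReLU layer, trained on the true mean square error. Width and input dimension are arbitrary, and all weights and biases are trained. We consider continuous input densities that are polynomial on a convex polytope, and generic continuous piecewise polynomial target functions. We show that every gradient flow trajectory converges to a stationary point. Stochastic gradient descent with small decreasing step sizes, started with output weights smaller than the inner weights, converges almost surely without projection or regularization. The proof follows diverging networks into the space of \emph{generalized responses} and shows that, for generic targets, the gradient cannot drive them to infinity.
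\end{abstract}

\maketitle

\section{Introduction}

\emph{Artificial neural networks} (ANNs) are usually trained by \emph{stochastic gradient descent} (SGD) or one of its variants. A basic question about such a method is whether its iterates converge at all. For ReLU networks of fixed size trained on a continuous data distribution, the general convergence theorems are conditional. They apply to optimization processes $(\Theta_t)$ that do not run off to infinity, typically under the hypothesis
\begin{equation}\label{eq:bounded}
\textstyle\sup_{t}|\Theta_t|<\infty ,
\end{equation}
see Section~\ref{sec:literature}. The error function is not coercive, and \eqref{eq:bounded} can fail. It fails for the ReLU activation with a discontinuous target~\cite{GJL22}, and for many smooth activations with polynomial targets~\cite{KGDJ25}.

Dereich, Jentzen and Kassing~\cite{DJK23} named convergence for one hidden layer and the verification of \eqref{eq:bounded} as open problems. They proposed to look for architectures in which divergence does not occur, and they proved that \emph{shallow residual ReLU networks} admit global minimizers for continuous targets. The existence of minimizers does not imply \eqref{eq:bounded}, since a trajectory might follow an unbounded valley above the optimal level. In this work, we prove boundedness and convergence for their architecture and generic targets, both for the gradient flow and for SGD.

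We fix the input dimension $d\in\N$ and the number $n\in\N$ of hidden neurons. Let $\cA$ be the space of affine functions on $\R^d$. We identify $\ell(x)=w\cdot x+b$ with $(w,b)\in\R^{d+1}$ and write $|\ell|$ for its Euclidean norm. A \emph{network} is a tuple
\[
\theta=(z_0,z_1,\dots,z_n,a_1,\dots,a_n)\in\cA^{n+1}\times\R^n=:\cW_n,
\]
and its \emph{response} is
\begin{equation}\label{eq:response}
\fN^\theta(x)=z_0(x)+\sum_{i=1}^n a_i\,z_i(x)^+ .
\end{equation}
Here $z_0$ is the skip connection. This is the parametrization used in~\cite{DJK23}.

Throughout, $\Omega\subseteq\R^d$ is a compact convex polytope with non-empty interior $\Omega^\circ$. The input distribution $\mu$ is a probability measure with a continuous density $h\colon\R^d\to[0,\infty)$ that is positive exactly on $\Omega^\circ$ and agrees there with a polynomial. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$. The \emph{error} for a target function $f$ is
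\[
\err_f(\theta)=\tfrac12\|\fN^\theta-f\|^2 .
\]
For a sample $(x,y)$ and $\bar x=(x,1)$, backpropagation returns
\[
G(\theta,x,y)=\bigl(\fN^\theta(x)-y\bigr)\Bigl(\bar x,\ \bigl(a_i\1_{\{z_i(x)>0\}}\bar x\bigr)_{i=1}^n,\ \bigl(z_i(x)^+\bigr)_{i=1}^n\Bigr).
\]
We put $\cG_f(\theta)=\int G(\theta,x,f(x))\dd\mu(x)$. On the open set where $z_1,\dots,z_n$ are non-zero, $\err_f$ is continuously differentiable with gradient $\cG_f$. A \emph{gradient flow trajectory} is a locally absolutely continuous curve $\Theta\colon[0,\infty)\to\cW_n$ with $\dot\Theta_t=-\cG_f(\Theta_t)$ for almost all $t$. A zero of $\cG_f$ is called a \emph{stationary point}.

Let $\cP_D$ be the space of polynomials on $\R^d$ of degree at most $D$. If $\Omega$ has $V_0$ vertices and $V_1$ edges, we set
\[
D_0=(V_0+nV_1)(d+\deg h+2).
\]
We first state a simple special case of our result.

\begin{theorem}[Convergence of gradient flows -- polynomial targets]\label{thm:simple}
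Let $D\ge D_0$. For Lebesgue-almost every $f\in\cP_D$, every gradient flow trajectory is bounded and converges to a stationary point.
\end{theorem}

The general version allows non-smooth targets, gives rates and covers SGD. We call a function \emph{piecewise polynomial} if $\Omega$ is a finite union of polytopes on each of which the function is a polynomial.

\begin{theorem}[Convergence of gradient flows and of SGD]\label{thm:main}
Let $f_0\colon\Omega\to\R$ be continuous and piecewise polynomial, let $D\ge D_0$, and let $\cF=f_0+\cP_D$. There is a proper algebraic subset $\cE$ of the affine space $\cF$ such that the following holds for every $f\in\cF\setminus\cE$.
\begin{enumerate}
\item[(i)] Every gradient flow trajectory converges to a stationary point $\Theta_\infty$, and there are $C,\eps>0$ such that for all $t\ge1$
\[
|\Theta_t-\Theta_\infty|\le Ct^{-\eps},\qquad \err_f(\Theta_t)-\err_f(\Theta_\infty)\le Ct^{-1-\eps}.
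\]
\item[(ii)] Let $(X_k,Y_k)_{k\in\N}$ be i.i.d.\ with $X_1\sim\mu$, $Y_1$ bounded and $\mathbb E[Y_1|X_1]=f(X_1)$. Let $\kappa\in(6/7,1]$ and let $\theta_1\in\cW_n$ satisfy $|a_i|<|z_i|$ for $i=1,\dots,n$. Then for all sufficiently small $\gamma>0$ the SGD iterates
\[
\theta_{k+1}=\theta_k-\gamma k^{-\kappa}\,G(\theta_k,X_k,Y_k)
\]
converge almost surely to a stationary point.
\end{enumerate}
\end{theorem}

The exceptional set $\cE$ is closed, nowhere dense and of measure zero. It does not depend on the initialization, the step sizes or the label noise.

\begin{exa}[Regression with a deep teacher]
Let $\Omega=[0,1]^d$ and $h(x)=6^d\prod_ix_i(1-x_i)$ on $\Omega$, and let $f_0$ be the response of a ReLU network of any depth. Add a random element of $\cP_{D_0}$ whose law has a density, however concentrated near zero. With probability one, both parts of Theorem~\ref{thm:main} apply to the resulting target.
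\end{exa}

The theorem concerns convergence, and the limit need not be a global minimizer. We do not decide whether $\cE$ can be taken to be empty. As in~\cite{DJK23}, the density is continuous on all of $\R^d$, so the uniform distribution on $\Omega$ is not covered.

The proof in~\cite{DJK23} compares \emph{values} of the error: a jump can be replaced by a steep ramp that performs better. To control trajectories we need the \emph{direction} of the gradient. We show that, for generic targets, $-\cG_f$ cannot keep a definite outward component along networks that diverge while their errors approach a limit from above. There are three ingredients. First, we construct a basis for generalized responses that remains stable when breaklines collide or leave the domain. Second, a dilation identity controls large neurons that are active on opposite sides of nearby breaklines. Third, if such diverging networks existed for an open set of targets, we could differentiate them with respect to the target. This would force their breaklines to converge so fast that a convexity argument gives a contradiction.

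Section~\ref{sec:literature} discusses earlier results. Section~\ref{sec:wedges} contains the stable basis and the estimates for colliding breaklines. In Section~\ref{sec:escape}, we show that escape to infinity is not generic. In Section~\ref{sec:conv}, we deduce Theorem~\ref{thm:main}.

\section{Related work}\label{sec:literature}

\textbf{The loss landscape of ReLU networks:} Generalized responses, which may jump across their breaklines, were introduced in~\cite{DJK23}. Dereich and Kassing~\cite{DK23} extended the existence theorem to networks without skip connection. Pairs of diverging neurons that are active on opposite sides of a breakline already need separate treatment there, and they are the reason for the longest step in Lemma~\ref{lem:slope} below. For two hidden layers, the set of responses need not even be closed in the uniform norm~\cite{Lin26}. The effect of skip connections on spurious local minima is studied in~\cite{ZBGL26}.

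\textbf{Convergence of bounded processes:} The standard tool is the gradient inequality of \L ojasiewicz~\cite{Loj63} and Kurdyka~\cite{Kur98}. The result closest to part~(i) of Theorem~\ref{thm:main} is due to Eberle, Jentzen, Riekert and Weiss~\cite{EJRW23}. For shallow feedforward ReLU networks with piecewise polynomial target and density, they prove that the error is semialgebraic and that every \emph{non-divergent} trajectory converges at a polynomial rate. Results for SGD under a boundedness hypothesis are given in~\cite{Tad15,DDKL20,DK21}. Our passage from a gradient inequality to SGD is in the spirit of~\cite{Tad15,DK21}.

\textbf{Boundedness and divergence:} For the true error of ReLU networks, boundedness has been verified in special situations, including constant targets~\cite{CJRR22}, one hidden neuron with a one-dimensional affine target~\cite{JR23}, and a model with two neurons~\cite{LLWW26}. The function $\rho$ in \eqref{eq:rho} is a variant of the Lyapunov function of~\cite{CJRR22}. We also use the well-known conservation of $|z_i|^2-a_i^2$, see~\cite{DHL18}. For smooth definable activations, trajectories either converge or diverge to an asymptotic critical value~\cite{KGDJ25}, and convergence of their directions is proved in~\cite{DoJK26}. These results describe divergence but do not exclude it.

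\section{Generalized responses with colliding breaklines}\label{sec:wedges}

We write $|K|$ for the Lebesgue measure of a set $K$ and $\sigma$ for the $(d-1)$-dimensional Hausdorff measure. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants. Up to and including Lemma~\ref{lem:basis}, these constants depend only on $d$, $n$ and $h$.

By John's theorem, every convex body has an affine image that lies between the balls of radius $1$ and $d$. Compactness in spaces of polynomials of bounded degree therefore gives, for all convex bodies $K\subseteq\Omega$ and $\ell\in\cA$,
\begin{equation}\label{eq:remez}
\mu(K)\asymp|K|\max_Kh,\qquad \int_K\ell^2\dd\mu\asymp\mu(K)\max_K\ell^2 .
\end{equation}

Let $H_1,\dots,H_m$, $m\le n$, be distinct hyperplanes that meet $\Omega^\circ$. Write $H_j=\{\lambda_j=0\}$ with $\lambda_j\in\cA$ and $|\nabla\lambda_j|=1$. Put $\chi_j=\1_{\{\lambda_j>0\}}$, $\chi_0=1$ and
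\[
T=\Bigl\{\sum_{j=0}^mg_j\chi_j\colon g_0,\dots,g_m\in\cA\Bigr\}\subseteq L^2(\mu).
\]
Following~\cite{DJK23}, we call the elements of $T$ \emph{generalized responses} and the $H_j$ \emph{breaklines}. The coefficients $g_j$ are unique, since for $j\ge1$ the affine formulas on the two sides of $H_j$ differ by $g_j$. They can be huge for a function of small norm, so we change the basis.

\begin{defi}
For $j\ge1$ consider the functions $\chi_j-\chi_k$ and $\chi_j-(1-\chi_k)$ with $0\le k<j$. Let $\eps_j>0$ be the smallest number such that one of them vanishes almost everywhere in $\Omega$ outside the convex set
\[
K_j=\{x\in\Omega\colon|\lambda_j(x)|\le\eps_j\}.
\]
We fix such a function $\omega_j$, call it the $j$th \emph{wedge}, and call the corresponding index $k=\pi(j)$ the \emph{parent} of $j$. We put $\omega_0=1$, $K_0=\Omega$ and $\eps_0=1$. Finally, $v_j=\mu(K_j)$ and $h_j=\max_{K_j}h$.
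\end{defi}

Every $g\in T$ has a unique \emph{wedge expansion}
\[
g=\sum_{j=0}^m\phi_j,\qquad\phi_j=\ell_j\omega_j,\qquad\ell_j\in\cA .
\]
We call $A_j=\max_{K_j}|\ell_j|$ the \emph{amplitude} of $\phi_j$. Note that $v_j\lesssim\eps_j$ and that, within $\Omega$, the breaklines of $\omega_j$ lie in $K_j$. Since $k=0$ is allowed as a parent, $\lambda_j$ takes both values $\pm\eps_j$ on $\Omega$. Moving a point $x\in\Omega$ towards a point of $H_j\cap\Omega$ until it enters $K_j$, we find for every $\ell\in\cA$
\begin{equation}\label{eq:homothety}
|\ell(x)|\le3\max\{1,|\lambda_j(x)|/\eps_j\}\max_{K_j}|\ell|,
\qquad\text{hence}\qquad|\ell|\lesssim\eps_j^{-1}\max_{K_j}|\ell| .
\end{equation}

The second part of the next lemma is an analog of the uniform boundedness of the $L^2$-projection onto univariate splines~\cite{Sha01}.

\begin{lemma}\label{lem:basis}
Let $g\in T$ have amplitudes $A_0,\dots,A_m$.
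\begin{enumerate}
\item[(i)] One has $A_j\sqrt{v_j}\lesssim\|g\|$ for all $j$.
\item[(ii)] If $g$ is the orthogonal projection of a bounded function $u$ onto $T$, then $A_j\lesssim\sup|u|$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regarding (i): The case $m=0$ is clear. It suffices to treat $j=m\ge1$, because then $\|g-\phi_m\|\lesssim\|g\|$ and we can use induction. Suppose that $\|g\|^2=o(A_m^2v_m)$ along a sequence of configurations. Apply affine maps that put $K_m$ between the balls of radius $1$ and $d$. Along a subsequence, $K_m$ converges to a convex body $K$ and $h/h_m$ to a non-zero polynomial. Also, each $\lambda_k/\max_{K_m}|\lambda_k|$ converges to an affine function $\bar\lambda_k$ with $\max_K|\bar\lambda_k|=1$, and $\bar\lambda_m$ takes both values $\pm1$ on $K$.

For $1\le k<m$ we have $\bar\lambda_k\ne\pm\bar\lambda_m$. Otherwise a multiple of $\lambda_k$ would differ from $\lambda_m$ by $o(\eps_m)$ on $K_m$. By \eqref{eq:homothety}, it would have the sign of $\lambda_m$ on $\Omega\cap\{|\lambda_m|>\eps_m/2\}$, contrary to the minimality of $\eps_m$. Hence there is a closed ball in the interior of $K$, centred on $\{\bar\lambda_m=0\}$, on which none of these $\bar\lambda_k$ vanishes. On the two sides of $H_m$ in this ball, $g/A_m$ is given by two affine functions with difference $\ell_m/A_m$. Our assumption implies that the integral of $(g/A_m)^2h/h_m$ over the ball tends to zero. Thus both affine functions tend to zero, which contradicts $\max_{K_m}|\ell_m/A_m|=1$.

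Regarding (ii): For each $j$ choose a basis $(\ell_{j\iota})_\iota$ of $\cA$ that is orthonormal in $L^2(K_j,\mu/v_j)$. By \eqref{eq:remez}, the functions $e_{j\iota}=\ell_{j\iota}\omega_j$ are uniformly bounded. By (i), the Gram matrix of the functions $e_{j\iota}/\sqrt{v_j}$ has determinant $\gtrsim1$. It is similar to the matrix $M=(\la e_{j\iota},e_{j'\iota'}\ra/v_j)$, whose entries are bounded because $e_{j\iota}$ is supported in $K_j$. Hence $M^{-1}$ is bounded. The coefficient vector of $g$ is $M^{-1}(\la u,e_{j\iota}\ra/v_j)_{j,\iota}$, and the claim follows.
\end{proof}

From now until the end of Section~\ref{sec:escape} we work with sequences and suppress the sequence index. Implied constants may depend on the sequence but not on the index. We pass to subsequences without further mention. In particular, discrete data are constant, bounded finite-dimensional quantities converge, and the ratios we compare converge in $[0,\infty]$.

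For hyperplanes $H=\{\lambda=0\}$ and $H'=\{\lambda'=0\}$ with $|\nabla\lambda|=|\nabla\lambda'|=1$, let $\dist(H,H')=\min|\lambda\mp\lambda'|$. If this distance is at least $\alpha>0$, then
\begin{equation}\label{eq:strip}
\sigma\bigl(H\cap\Omega\cap\{|\lambda'|\le t\}\bigr)\lesssim t/\alpha .
\end{equation}
Indeed, if $t/\alpha$ is small and the set is not empty, then $H$ and $H'$ meet at an angle $\gtrsim\alpha$.

A \emph{clustering} with scales $0<\delta=o(\alpha)$, $\alpha\le1$, is a partition of $\{1,\dots,m\}$ such that breaklines in the same cluster have distance $\lesssim\delta$ and breaklines in different clusters have distance at least $\alpha$. We choose signs so that $|\lambda_i-\lambda_j|\lesssim\delta$ within each cluster. A cluster is \emph{inner} if its limiting hyperplane meets $\Omega^\circ$. In each inner cluster $C$ we choose a \emph{representative} $k$ and put $C^*=C\setminus\{k\}$. We always number the breaklines so that the representatives are $1,\dots,q$. Below, $Du$ denotes the distributional gradient of a piecewise polynomial function $u$.

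\begin{lemma}\label{lem:cluster}
Let $C$ be an inner cluster with representative $k$.
\begin{enumerate}
\item[(i)] One has $\eps_k\gtrsim\alpha$. For $j\in C^*$ one has $v_j\asymp\eps_j\lesssim\delta$ and $\omega_j=\chi_j-\chi_{\pi(j)}$ with $\pi(j)\in C$. If $j\ge1$ lies in no inner cluster, then neither does $\pi(j)$, and $\eps_j\to0$, $v_j=o(\eps_j)$. In particular, no index outside $C^*$ has its parent in $C^*$.
\item[(ii)] Let $i\notin C^*$, $j\in C^*$, and let $H$ be a hyperplane with $\dist(H,H_k)\lesssim\delta$. Then
\[
\sigma(H\cap K_i)\lesssim\frac{\eps_i}\alpha,\quad
\int_{H\cap K_i}h\dd\sigma\lesssim\frac{v_i}{\eps_i+\alpha h_i},\quad
\mu(K_i\cap K_j)=o(\sqrt{v_iv_j}).
\]
\item[(iii)] Let $i\notin C^*$, $j\in C^*$, and let $Y$ be an affine vector field with bounded coefficients. Let $(u,\varsigma)=(\lambda_k\phi_j,\delta)$. If no breakline of $\omega_i$ belongs to $C$, we also allow $(u,\varsigma)=(\phi_j,1)$. Then
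\[
\Bigl|\int\phi_i\,h\,Y\cdot Du\Bigr|\lesssim\frac\varsigma\alpha\,A_iA_j\min\{\eps_j,\sqrt{\eps_jv_i}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Regarding (i): Comparison with $\chi_k$ gives $\eps_j\lesssim\delta$ for $j\in C^*$. Let $j\in C$ with $\eps_j\to0$. The breakline $H_j$ contains a disc of fixed radius in a fixed compact subset of $\Omega^\circ$, so $v_j\asymp\eps_j$. On each normal line through this disc, $\chi_{\pi(j)}$ changes its value within distance $\eps_j$ of the disc. Hence $\pi(j)\ne0$ and $\dist(H_j,H_{\pi(j)})\lesssim\eps_j$. This proves the claims for $j\in C^*$. It also rules out $\eps_k=o(\alpha)$, since $\pi(k)\notin C$.

If $j$ lies in no inner cluster, then $\lim\lambda_j$ does not change sign on $\Omega$. Thus $\eps_j\to0$, the sets $K_j$ approach $\partial\Omega$, and $v_j\lesssim h_j\eps_j=o(\eps_j)$. Moreover $\chi_j$, and therefore $\chi_{\pi(j)}$, tends to a constant almost everywhere in $\Omega$.

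Regarding (ii): If $i\in\{0,k\}$, the first bound holds because $\eps_i\gtrsim\alpha$. Otherwise it follows from \eqref{eq:strip}. Let $w$ be the width of $K_i$ in the direction normal to $H$. By convexity, $\sigma(H\cap K_i)\le d|K_i|/w$. In view of \eqref{eq:remez}, the second bound follows once we show $w\gtrsim\eps_i+\alpha h_i$ whenever $H$ meets $K_i$. By \eqref{eq:homothety} we have $w\gtrsim\eps_i$, so we may assume that $\eps_i/\alpha$ is small. Then $i\notin C\cup\{0\}$, and $H$ and $H_i$ meet at an angle $\gtrsim\alpha$. Since $h$ is Lipschitz and vanishes on $\partial\Omega$, a point of $K_i$ where $h=h_i$ has distance $\gtrsim h_i$ from $\partial\Omega$. So $K_i$ contains a disc parallel to $H_i$ of radius $\gtrsim h_i$, and $w\gtrsim\alpha h_i$.

Integrating the first two bounds over the hyperplanes $\{\lambda_j=t\}$, $|t|\le\eps_j$, gives
\begin{equation}\label{eq:overlap}
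|K_i\cap K_j|\lesssim\eps_i\eps_j/\alpha,\qquad\mu(K_i\cap K_j)\lesssim\eps_jv_i/\eps_i .
\end{equation}
Therefore $\mu(K_i\cap K_j)^2\lesssim v_i\eps_j^2/\alpha=o(v_iv_j)$.

Regarding (iii): Call the left-hand side $I$. By \eqref{eq:homothety}, the measure $|Du|$ is bounded on $\Omega$ by a constant times $\varsigma A_j$ times the sum of $\eps_j^{-1}\1_{K_j}\dd x$ and the surface measures on the hyperplanes across which $u$ jumps. These hyperplanes belong to $C$ and are not breaklines of $\omega_i$. Hence (ii) gives
\[
I\lesssim\frac\varsigma\alpha\,A_iA_j\,\frac{v_i}{\eps_i+h_i}.
\]
Since $u$ and $\phi_i$ do not jump across a common hyperplane, we may also integrate by parts, and $I=|\int u\dv(\phi_ihY)|$. The absolutely continuous part of the divergence is $\lesssim A_i(1+h_i/\eps_i)\1_{K_i}$. The singular part has density $\lesssim A_ih_i$ on the breaklines of $\omega_i$. If $H_k$ is one of them, it does not contribute, because then $u=0$ on $H_k$. Using $|u|\lesssim\varsigma A_j\1_{K_j}$, \eqref{eq:strip} and \eqref{eq:overlap}, we get
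\[
I\lesssim\frac\varsigma\alpha\,A_iA_j\,\eps_j(\eps_i+h_i).
\]
The claim follows from this bound and from the geometric mean of the two bounds.
\end{proof}

Suppose that $g=\ell+\sum_jm_j\lambda_j^+$ with $\ell\in\cA$ and $m_j\in\R$. Comparing the coefficients of $\chi_j$, $j\in C^*$, and using Lemma~\ref{lem:cluster}(i), we obtain for every inner cluster
\begin{equation}\label{eq:WC}
W_C:=\sum_{j\in C^*}\phi_j=\sum_{j\in C^*}m_j\lambda_j(\chi_j-\chi_k).
\end{equation}
This function is continuous except across $H_k$.

\section{Escape to infinity is not generic}\label{sec:escape}

Let $\cF$ be as in Theorem~\ref{thm:main}. Every $f\in\cF$ is Lipschitz on $\Omega$. For a network $\theta$ we write $N=\fN^\theta$, $r=N-f$ and
\begin{equation}\label{eq:rho}
\rho=1+|z_0|^2+\frac12\sum_{i=1}^n\bigl(a_i^2+|z_i|^2\bigr),\quad
\tau=\rho^{-1/2},\quad\Gamma=|\cG_f(\theta)|,\quad E=\Gamma/\tau .
\end{equation}
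The definition of $\cG_f$ gives
\begin{equation}\label{eq:radial}
\nabla\rho\cdot\cG_f=2\la r,N\ra,\qquad|\la r,N\ra|\le E,
\end{equation}
and, for $\ell\in\cA$ and $i=1,\dots,n$,
\begin{equation}\label{eq:tests}
|\la r,\ell\ra|\le\Gamma|\ell|,\qquad
|a_i|\,|\la r,\ell\1_{\{z_i>0\}}\ra|\le\Gamma|\ell|,\qquad
|\la r,z_i^+\ra|\le\Gamma .
\end{equation}
The first inequality is supplied by the skip connection. Let $\cB_b$ be the set of networks with $\bigl||z_i|^2-a_i^2\bigr|\le b$ for all $i\ge1$.

\begin{defi}
A sequence of networks is \emph{escaping} for $f$ if there are $b,\eta>0$ and $c\ge0$ such that the sequence lies in $\cB_b$ and satisfies
\begin{equation}\label{eq:escape}
\rho\to\infty,\qquad c<\err_f\to c,\qquad\la r,N\ra<-\eta E .
\end{equation}
\end{defi}

By \eqref{eq:radial}, the last condition says that $E>0$ and that $-\cG_f$ has a definite outward component. The aim of this section is the following result.

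\begin{prop}\label{prop:main}
The targets $f\in\cF$ that admit an escaping sequence lie in a proper algebraic subset $\cE$ of $\cF$.
\end{prop}

The first two lemmas hold for every $f\in\cF$. A neuron whose breakline $\{z_i=0\}$ is not a hyperplane meeting $\Omega^\circ$ contributes an affine function on $\Omega$. A neuron with breakline $H_j$ contributes $a_i|\nabla z_i|\lambda_j^+$, up to an affine function.

\begin{lemma}\label{lem:slope}
Every escaping sequence has a subsequence along which $\rho\Gamma\to0$ and $N$ is the sum of a uniformly bounded function and a function that tends to zero in $L^2(\mu)$.
\end{lemma}

\begin{proof}
Call a neuron \emph{heavy} if $|a_i|\to\infty$. For the other neurons, $a_i$ and $z_i$ are bounded. Subtract their contributions from $N$ and from $f$, and call the results $N_1$ and $f_1$. Then $r=N_1-f_1$, and $f_1$ is uniformly bounded and uniformly Lipschitz. By \eqref{eq:tests} we have $\la r,N-N_1\ra=O(\Gamma)=o(E)$, so eventually
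\begin{equation}\label{eq:bad}
\la r,N_1\ra\le-\eta E/2 .
\end{equation}
Let $H_1,\dots,H_m$ be the distinct breaklines of heavy neurons that meet $\Omega^\circ$. Then $N_1\in T$, and its coefficients $m_j$ in \eqref{eq:WC} satisfy $|m_j|\lesssim\tau^{-2}$. Put $p(\ell)=\la r,\ell\ra$. By \eqref{eq:tests},
\begin{equation}\label{eq:cost}
|p(\ell)|\le\Gamma|\ell|,\qquad|\la r,\ell\chi_j\ra|\le|p(\ell)|+o(\Gamma)|\ell| .
\end{equation}
We place two breaklines in the same cluster if their distance is $O(\tau)$. This is a clustering with $\delta=\tau$ and some $\alpha$.

\underline{Step 1:} A first bound.

Let $P$ be the orthogonal projection onto $T$ and $Z=Pr$, so that $N_1=Pf_1+Z$. Let $\phi_j$, $\phi_j^\flat$ and $\phi_j^\sharp$ be the terms of the wedge expansions of $N_1$, $Pf_1$ and $Z$. By Lemma~\ref{lem:basis}(ii), the $\phi_j^\flat$ have bounded amplitudes. Using \eqref{eq:homothety}, \eqref{eq:cost} and $\la r,\phi_j^\flat\ra=\la Z,\phi_j^\flat\ra$, we get
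\begin{equation}\label{eq:flat}
|\la r,\phi_j^\flat\ra|\lesssim\min\{\Gamma/\eps_j,\ \|Z\|\sqrt{v_j}\}\lesssim\Gamma^{1/2}+\|Z\|\Gamma^{1/4}.
\end{equation}
For the last inequality, distinguish $\eps_j\ge\Gamma^{1/2}$ and $\eps_j<\Gamma^{1/2}$. Since $\la r,N_1\ra=\|Z\|^2+\sum_j\la r,\phi_j^\flat\ra$, it follows from \eqref{eq:bad} that $\|Z\|^2+E\lesssim\Gamma^{1/2}=(\tau E)^{1/2}$. Together with Lemma~\ref{lem:basis}(i), this yields
\begin{equation}\label{eq:first}
\Gamma\lesssim\tau^2,\qquad\|Z\|^2\lesssim\tau,\qquad A_j\lesssim1+\sqrt{\tau/v_j},
\end{equation}
where $A_j$ is the amplitude of $\phi_j$. This proves the claim about $N$.

It remains to show that $\la r,N_1\ra\ge-o(\tau)$. Then \eqref{eq:bad} gives $\rho\Gamma=E/\tau\to0$. Call an inner cluster with representative $k$ \emph{critical} if $|p(\lambda_k)|\gtrsim\tau^2$. Let $J$ be the union of the sets $C^*$ over all critical clusters. Then
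\begin{equation}\label{eq:split}
\la r,N_1\ra=\sum_{C\text{ critical}}\la r,W_C\ra+\sum_{i\notin J}\la r,\phi_i^\flat\ra+\Bigl\la Z,\sum_{i\notin J}\phi_i^\sharp\Bigr\ra .
\end{equation}

\underline{Step 2:} The last two terms of \eqref{eq:split}.

For $i\notin J$ and $j\in J$, Lemmas~\ref{lem:basis}(i) and~\ref{lem:cluster}(ii) give $\la\phi_i^\sharp,\phi_j^\sharp\ra=o(\tau)$. So the last term equals $\|\sum_{i\notin J}\phi_i^\sharp\|^2+o(\tau)$.

We claim that $\la r,\phi_i^\flat\ra=o(\tau)$ for $i\notin J$. By \eqref{eq:flat} and \eqref{eq:first}, this holds unless $v_i\asymp\eps_i\asymp\tau$. In that case Lemma~\ref{lem:cluster}(i) shows that $i\in C^*$ for an inner cluster $C$. This cluster is not critical, so $p(\lambda_i)=o(\tau^2)$. Write $\phi_i^\flat=\ell\omega_i$. Then $|\ell|\lesssim1/\tau$, and $\ell$ is bounded on a disc of fixed radius in $H_i$. Hence $\ell=t\lambda_i+\ell'$ with $|t|\lesssim1/\tau$ and $|\ell'|\lesssim1$. Thus $p(\ell)=o(\tau)$, and \eqref{eq:cost} proves the claim.

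\underline{Step 3:} A dilation identity for critical clusters.

Fix a critical cluster $C$ with representative $k$ and write $W=W_C$. We test $r$ against a dilation of $W$ away from $H_k$, as in Pohozaev's identity~\cite{Poh65}. The direction of the dilation is chosen so that $p$ drops out of \eqref{eq:cost}.

The linear functional $e=p/p(\lambda_k)$ on $\cA$ is bounded, and $e(\lambda_k)=1$. Put $e_0=e(1)$, and let $e'\in\R^d$ consist of the values of $e$ on the coordinate functions. With $Y(x)=e'-e_0x$ we have $e(\ell)=Y\cdot\nabla\ell+e_0\ell$ on $\R^d$ for every $\ell\in\cA$. Define
\[
\widetilde W=\sum_{j\in C^*}m_je(\lambda_j)\lambda_k(\chi_j-\chi_k)=\lambda_k(Y\cdot\nabla W+e_0W),
\]
where $\nabla W$ is the gradient off the breaklines. The affine functions $m_j(\lambda_j-e(\lambda_j)\lambda_k)$ lie in the kernel of $p$ and have norm $\lesssim1/\tau$. Therefore $\la r,W-\widetilde W\ra=o(\tau)$ by \eqref{eq:WC} and \eqref{eq:cost}.

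The function $U=\lambda_kW$ is Lipschitz on $\Omega$ and satisfies $|U|\lesssim\tau|W|$. By \eqref{eq:first},
\[
\int_\Omega W^2\dd x\lesssim\sum_{j\in C^*}A_j^2\eps_j\lesssim\tau .
\]
From $Y\cdot\nabla\lambda_k=1-e_0\lambda_k$ we get $W+\widetilde W=Y\cdot\nabla U+2e_0U$. As $\|r\|$ is bounded, it follows that
\begin{equation}\label{eq:poho}
2\la r,W\ra=\la r,Y\cdot\nabla U\ra+o(\tau).
\end{equation}
We insert $r=W-f_1+\sum_{i\notin C^*}\phi_i$. Integration by parts gives
\begin{align*}
\la W,Y\cdot\nabla U\ra&=\frac12\int W^2(1-e_0\lambda_k)h\dd x-\frac12\int\lambda_kW^2\dv(hY)\dd x\\
&=\frac12\|W\|^2+O(\tau^2),\\
\la f_1,Y\cdot\nabla U\ra&=-\int U\dv(f_1hY)\dd x=o(\tau).
\end{align*}
Finally, $U=\sum_{j\in C^*}\lambda_k\phi_j$, so Lemma~\ref{lem:cluster}(iii) gives for $i\notin C^*$
\[
|\la\phi_i,Y\cdot\nabla U\ra|\lesssim\frac\tau\alpha\sum_{j\in C^*}A_iA_j\min\{\eps_j,\sqrt{\eps_jv_i}\}\lesssim\frac{\tau^2}\alpha=o(\tau).
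\]
Here we used $\eps_j\lesssim\tau$ and $A_j\sqrt{\eps_j}\lesssim\sqrt\tau$, and that $A_i\lesssim1$ if $v_i\ge\tau$, while $A_i\sqrt{v_i}\lesssim\sqrt\tau$ otherwise. Thus \eqref{eq:poho} yields $\la r,W\ra\ge-o(\tau)$, and \eqref{eq:split} completes the proof.
\end{proof}

Next we identify the limit of the responses.

\begin{defi}
Let $\cR=\sum_{k=0}^qg_k\chi_k$, $q\le n$, be a generalized response. A breakline $H_k$ with $g_k\ne0$ is a \emph{kink} if $g_k$ vanishes on $H_k$, and a \emph{jump} otherwise. Let
\[
r_k=\cR-f+(\tfrac12-\chi_k)g_k .
\]
On $H_k$, this is the mean of the two one-sided limits of $\cR-f$. We call $\cR$ \emph{stationary} for $f$ if, for all $\ell\in\cA$,
\begin{align}
\la\cR-f,\ell\chi_k\ra&=0&&\text{for $k=0$ and all kinks and jumps,}\label{eq:S1}\\
\int_{H_k}r_k\,g_k\,\ell\,h\dd\sigma&=0&&\text{for all jumps.}\label{eq:S2}
\end{align}
We call $f$ \emph{regular} if, at every kink $H_k$ of every stationary $\cR$, the bilinear form $(\ell,\ell')\mapsto\int_{H_k}(\cR-f)\ell\ell'h\dd\sigma$ is non-degenerate on the space of affine functions on $H_k$.
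\end{defi}

Consider an escaping sequence with the properties in Lemma~\ref{lem:slope}. From now on, $H_1,\dots,H_m$ are the distinct breaklines of \emph{all} neurons that meet $\Omega^\circ$. We cluster them according to their limits, so that $\alpha\asymp1$. As the representative of an inner cluster we choose the breakline of a neuron with the largest $|a_i|$ in that cluster. The wedge expansion of $N$ takes the form
\begin{equation}\label{eq:NW}
N=\sum_{k=0}^qg_k\chi_k+W,\qquad W=\sum_{j>q}\phi_j .
\end{equation}
By Lemmas~\ref{lem:basis}(i) and~\ref{lem:cluster}(i), the $g_k$ are bounded and the measure of the support of $W$ tends to zero. We mark limits by a bar and put
\[
\cR=\sum_{k=0}^q\bar g_k\bar\chi_k,\qquad\bar r=\cR-f,\qquad\bar r_k=\bar r+(\tfrac12-\bar\chi_k)\bar g_k .
\]

\begin{lemma}\label{lem:limit}
One has $\|W\|\to0$ and $\|N-\cR\|\to0$, and $\cR$ is stationary. For $k=0$ and for all kinks and jumps of $\cR$,
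\begin{equation}\label{eq:visible}
|\la r,\ell\chi_k\ra|\lesssim\Gamma|\ell|,\qquad\ell\in\cA .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slope}, $W$ is uniformly bounded up to a term that tends to zero in $L^2(\mu)$. Since the measure of its support tends to zero, both convergence statements follow. For the cluster $C$ of a representative $k$, \eqref{eq:WC} gives
\[
N_C:=\sum_{j\in C}m_j\lambda_j^+=g_k\chi_k+W_C,\qquad g_k=\sum_{j\in C}m_j\lambda_j .
\]
If $a_i\to0$ for all neurons of $C$, then their $z_i$ are bounded and $\bar g_k=0$. So at a kink or jump the chosen neuron has $|a_i|\gtrsim1$. Now \eqref{eq:tests} gives \eqref{eq:visible}, and \eqref{eq:S1} follows in the limit.

To prove \eqref{eq:S2}, we move the whole cluster. Fix $\ell\in\cA$ and let $Y=\ell\,\nabla\bar\lambda_k$. Then $Y\cdot\nabla N_C$ is a sum over the neurons of $C$ of terms $a_i|\nabla z_i|(Y\cdot\nabla\lambda_j)\chi_j$. By \eqref{eq:tests} and Lemma~\ref{lem:slope},
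\begin{equation}\label{eq:force}
|\la r,Y\cdot\nabla N_C\ra|\lesssim\rho\Gamma\to0 .
\end{equation}
Write $r=N_C+(W-W_C)+u$, where $u=\sum_{i\le q,\,i\ne k}g_i\chi_i-f$. We compute the limit of \eqref{eq:force} term by term.

First, $\int_\Omega W_C^2\dd x\lesssim\sum_{j\in C^*}A_j^2v_j\lesssim\|W\|^2\to0$. Hence
\begin{align*}
\la N_C,Y\cdot\nabla N_C\ra&=-\frac12\int N_C^2\dv(hY)\dd x\\
&\longrightarrow\frac12\int_{\bar H_k}\bar g_k^2\,\ell\,h\dd\sigma+\la\bar g_k,(Y\cdot\nabla\bar g_k)\bar\chi_k\ra .
\end{align*}

For the other two terms we use $DN_C=D(g_k\chi_k)+\sum_{j\in C^*}D\phi_j$. Let $\phi_i$ be a term of $W-W_C$. By Lemma~\ref{lem:cluster}(iii), $|\int\phi_ihY\cdot D\phi_j|\lesssim\|W\|^2$ for $j\in C^*$. By the first two bounds of Lemma~\ref{lem:cluster}(ii), $\int_{H_k}|\phi_i|h\dd\sigma\lesssim A_i\sqrt{v_i\eps_i}\to0$. Together with $\|\phi_i\|\to0$, this shows that $\la W-W_C,Y\cdot\nabla N_C\ra\to0$.

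Finally, $u$ is uniformly bounded and piecewise uniformly Lipschitz, and it jumps only across breaklines outside $C$. Integration by parts and \eqref{eq:strip} give $|\int uhY\cdot D\phi_j|\lesssim A_j\eps_j\to0$ for $j\in C^*$. By dominated convergence,
\[
\la u,Y\cdot\nabla N_C\ra\longrightarrow\int_{\bar H_k}\bar u\,\bar g_k\,\ell\,h\dd\sigma+\la\bar u,(Y\cdot\nabla\bar g_k)\bar\chi_k\ra .
\]
The two volume terms add up to $\la\bar r,(Y\cdot\nabla\bar g_k)\bar\chi_k\ra$, which vanishes by \eqref{eq:S1}. Since $\bar u+\frac12\bar g_k=\bar r_k$, the two surface terms give \eqref{eq:S2}.
\end{proof}

We now turn to genericity. The next lemma explains the choice of $D_0$.

\begin{lemma}\label{lem:moments}
Let $H_1,\dots,H_q$, $q\le n$, be distinct hyperplanes that meet $\Omega^\circ$. Let $g_0,\dots,g_q\in\cA$, and let $Q_k$ be a polynomial of degree at most two on $H_k$. If
\[
\sum_{k=0}^q\la g_k\chi_k,\varphi\ra+\sum_{k=1}^q\int_{H_k}Q_k\,\varphi\,h\dd\sigma=0\qquad\text{for all }\varphi\in\cP_{D_0},
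\]
then all $g_k$ and all $Q_k$ vanish.
\end{lemma}

\begin{proof}
The left-hand side is $\int\varphi\dd\nu$ for a signed measure $\nu$ of total mass zero. This measure is a sum of polynomial densities on the polytopes $\Omega$, $\Omega\cap\{\lambda_k\ge0\}$ and $\Omega\cap H_k$, which together have at most $V_0+nV_1$ vertices. Fix $\xi\in\R^d$. The function $F(t)=\nu(\{\xi\cdot x\le t\})$ has compact support. Between consecutive values of $\xi\cdot x$ at the vertices, it is a polynomial of degree at most $d+\deg h+1$. So $F$ changes sign fewer than $D_0$ times, and there is a non-constant polynomial $\Psi$ of degree at most $D_0$ with $\Psi'F\ge0$ almost everywhere. Since $\int\Psi'F\dd t=-\int\Psi(\xi\cdot x)\dd\nu=0$, we get $F=0$. As $\xi$ was arbitrary, the Fourier transform of $\nu$ vanishes. Hence $\nu=0$, and the claim follows because $h>0$ on $\Omega^\circ$.
\end{proof}

We use the standard properties of semialgebraic sets, namely stability under first-order definitions, semialgebraic choice and the fibre dimension formula, see~\cite{vdD98}. The integral of a polynomial over a polytope is a semialgebraic function of the coefficients of the polynomial and of the defining inequalities. To see this, fix the combinatorial type and triangulate; compare~\cite[Section~4]{EJRW23}. In particular, $\err_f(\theta)$ and $\cG_f(\theta)$ are semialgebraic in $(\theta,f)\in\cW_n\times\cF$.

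\begin{lemma}\label{lem:regular}
The regular targets are dense in $\cF$.
\end{lemma}

\begin{proof}
Breaklines with $g_k=0$ can be discarded. The generalized responses with $q_1$ kinks and $q_2$ jumps then form a semialgebraic family of dimension
\[
M=(d+1)(1+q_1)+(2d+1)q_2 .
\]
For fixed $\cR$, conditions \eqref{eq:S1} and \eqref{eq:S2} are $(d+1)(1+q_1+q_2)+dq_2=M$ affine equations for $f$. By Lemma~\ref{lem:moments}, they are independent, and on their solution set the bilinear form at a given kink runs through all symmetric forms. So the targets for which $\cR$ is stationary and has a degenerate kink form a set of codimension at least $M+1$. The semialgebraic set of all such pairs $(\cR,f)$ therefore has dimension less than $\dim\cF$, and so has its projection to $\cF$.
\end{proof}

We also need Puiseux's theorem with parameters~\cite{Paw84}, in the following form. Let $O\subseteq\cF$ be a non-empty open semialgebraic set and let $u\colon(0,1)\times O\to\R$ be semialgebraic. Then there are an open ball $O'\subseteq O$, $l\in\N$ and $t_0>0$ such that on $(0,t_0)\times O'$ the function $u(t^l,f)$ either vanishes identically or has the form
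\begin{equation}\label{eq:puiseux}
u(t^l,f)=t^{l'}\,\tilde u(t,f),
\end{equation}
where $l'\in\mathbb Z$ and $\tilde u$ is analytic and nowhere zero on $(-t_0,t_0)\times O'$.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The set of targets that admit an escaping sequence is semialgebraic. It suffices to show that it has empty interior. Suppose that it contains an open ball $O$.

\underline{Step 1:} Differentiating with respect to the target.

Choose semialgebraic functions $b(f)$, $\eta(f)$, $c(f)$ and $\theta(t,f)\in\cB_{b(f)}$, for $t\in(0,1)$ and $f\in O$, such that $\rho\ge1/t$, $\la r,N\ra<-\eta(f)E$ and
\[
0<s(t,f):=\err_f(\theta(t,f))-c(f)\le t .
\]
After shrinking $O$ and replacing $t$ by a power of $t$, the function $c$ is analytic, and $s$ and all non-zero coordinates of $\theta$ have the form \eqref{eq:puiseux}. In particular, each $z_i$ is either identically zero or nowhere zero, so the chain rule applies.

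Fix a regular $f\in O$ and let $t\to0$. For $\varphi\in\cP_D$, let $\partial_\varphi$ be the derivative with respect to the target in direction $\varphi$. By \eqref{eq:puiseux},
\[
|t\partial_t\theta|+|\partial_\varphi\theta|\lesssim|\theta|,\qquad
|\partial_\varphi s|\lesssim s\asymp t\partial_ts=\cG_f\cdot t\partial_t\theta\lesssim E .
\]
Differentiating the definition of $s$ gives $\partial_\varphi s=-\la r,\varphi\ra+\cG_f\cdot\partial_\varphi\theta-\partial_\varphi c$. Hence $\la r,\varphi\ra=-\partial_\varphi c+O(E)$.

A sequence $t\to0$ gives an escaping sequence. We apply Lemmas~\ref{lem:slope} and~\ref{lem:limit} and use the notation of \eqref{eq:NW}. Since $E\to0$ and $r\to\bar r$, we have $c=\frac12\|\bar r\|^2$ and
\begin{equation}\label{eq:envelope}
\la N-\cR,\varphi\ra=O(E)\qquad\text{for every }\varphi\in\cP_D .
\end{equation}

\underline{Step 2:} The kinks and jumps are close to their limits.

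Put $\zeta=E+\int|W|\dd\mu$. The measure of the support of $W$ tends to zero, so
\begin{equation}\label{eq:zeta}
\zeta^2=o(E+\|W\|^2).
\end{equation}
Let $\xi_k=\lambda_k-\bar\lambda_k$. As both gradients have length one, $|\xi_k|\asymp\max_{\bar H_k\cap\Omega}|\xi_k|$. Let $\Delta_1$ and $\Delta_2$ be the sums of $|\xi_k|$ over the kinks and over the jumps of $\cR$. Put $\Delta=\Delta_1+\Delta_2$ and $\Lambda=\sum_{k=0}^q|g_k-\bar g_k|$. All these quantities tend to zero.

Let $u$ be a fixed function that is Lipschitz on each cell into which the hyperplanes $\bar H_i$, $i\ne k$, divide $\Omega$. Then
\begin{equation}\label{eq:shift}
\la u,\chi_k-\bar\chi_k\ra=\int_{\bar H_k}u\,\xi_k\,h\dd\sigma+O(|\xi_k|^2).
\end{equation}
Indeed, on the normal line through $y\in\bar H_k$, the two indicators differ on a segment of signed length $\xi_k(y)+O(|\xi_k|^2)$. Along this segment $uh$ varies by $O(|\xi_k|)$, except for $y$ in a set of measure $O(|\xi_k|)$.

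We insert
\[
N-\cR=W+\sum_{k=0}^q(g_k-\bar g_k)\chi_k+\sum_{k=1}^q\bar g_k(\chi_k-\bar\chi_k)
\]
into \eqref{eq:envelope}. With \eqref{eq:shift} we obtain, for every $\varphi\in\cP_D$,
\[
\sum_{k=0}^q\la(g_k-\bar g_k)\bar\chi_k,\varphi\ra+\sum_{\text{jumps}}\int_{\bar H_k}\bar g_k\,\xi_k\,\varphi\,h\dd\sigma=O(\zeta+\Delta^2)+o(\Lambda).
\]
By Lemma~\ref{lem:moments}, the left-hand side defines a fixed injective linear map of the differences $g_k-\bar g_k$ and of the restrictions $\xi_k|_{\bar H_k}$ at the jumps. Hence $\Lambda+\Delta_2\lesssim\zeta+\Delta^2$. At a kink, $|\bar g_k|\lesssim|\xi_k|$ wherever $\chi_k\ne\bar\chi_k$. It follows that $\int|N-\cR|\dd\mu\lesssim\zeta+\Delta^2$.

For a kink $k$ and fixed $\ell\in\cA$, we now get from \eqref{eq:S1} and \eqref{eq:visible} that
\[
\la\bar r\ell,\chi_k-\bar\chi_k\ra=\la r,\ell\chi_k\ra-\la N-\cR,\ell\chi_k\ra=O(\zeta+\Delta^2).
\]
By \eqref{eq:shift} and the regularity of $f$, this gives $\Delta_1\lesssim\zeta+\Delta^2$. Altogether,
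\begin{equation}\label{eq:close}
\Delta\lesssim\zeta .
\end{equation}

\underline{Step 3:} Comparison with a generalized response.

Move the kinks and jumps of $\cR$ to the breaklines of the network. That is, write $\bar g_k=\bar m_k\bar\lambda_k$ at the kinks and set
\[
B=\bar g_0+\sum_{\text{kinks}}\bar m_k\lambda_k^++\sum_{\text{jumps}}\bar g_k\chi_k .
\]
Then $B-\cR=\sum_kB_k$, where $B_k=\bar m_k(\lambda_k^+-\bar\lambda_k^+)$ at a kink and $B_k=\bar g_k(\chi_k-\bar\chi_k)$ at a jump. At a kink, $|B_k|\lesssim\Delta$ on $\Omega$. At a jump, $B_k$ is bounded and supported in a slab of width $O(\Delta)$ around $\bar H_k$. Thus $\la B_i,B_k\ra=O(\Delta^2)$ for $i\ne k$, and
\[
\tfrac12\|B-f\|^2-c=\sum_k\la\bar r+\tfrac12B_k,B_k\ra+O(\Delta^2).
\]
At a kink, $B_k=\bar m_k\xi_k\bar\chi_k+\bar m_k\lambda_k(\chi_k-\bar\chi_k)$. The first term is orthogonal to $\bar r$ by \eqref{eq:S1}, and the second has $L^1(\mu)$-norm $O(\Delta^2)$. So the corresponding summand is $O(\Delta^2)$. At a jump, $\bar r+\frac12B_k=\bar r_k$ wherever $\chi_k\ne\bar\chi_k$. By \eqref{eq:shift} and \eqref{eq:S2}, this summand is $O(\Delta^2)$ as well. With \eqref{eq:close} and $\err_f>c$ we conclude that
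\[
\|B-f\|^2\le\|r\|^2+O(\zeta^2).
\]
By \eqref{eq:visible} we have $\la r,B\ra=O(\Gamma)=o(E)$. The wedge expansion of $N-B$ contains all terms of $W$, so $\|N-B\|\gtrsim\|W\|$ by Lemma~\ref{lem:basis}(i). Using \eqref{eq:zeta}, we arrive at
\[
2\la r,N\ra=2\la r,B\ra+\|r\|^2-\|B-f\|^2+\|N-B\|^2\ge-o(E).
\]
This contradicts \eqref{eq:escape}.
\end{proof}

\section{Convergence of gradient methods}\label{sec:conv}

Fix $f\in\cF\setminus\cE$. Along every locally absolutely continuous curve of networks,
\begin{equation}\label{eq:chain}
\tfrac{\mathrm d}{\mathrm dt}\err_f(\theta_t)=\cG_f(\theta_t)\cdot\dot\theta_t\qquad\text{for almost all }t .
\end{equation}
This follows from the chain rule for the positive part and Fubini's theorem. By \eqref{eq:radial}, the quantity
\[
\Phi(\theta)=\rho^{-1}\max\{0,-\la r,N\ra\}
\]
controls the growth of $\log\rho$, and $\Phi\le\Gamma$. We now derive a gradient inequality for $\Phi$ that holds on the \emph{unbounded} set $\cB_b$. The argument is Kurdyka's curve selection argument~\cite{Kur98}. On bounded sets it also gives the usual \L ojasiewicz inequality, which we include.

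\begin{lemma}\label{lem:loja}
Let $c\ge0$. Let either $\psi=\Phi$ and $S=\cB_b$ for some $b>0$, or let $\psi=\Gamma$ and $S\subseteq\cW_n$ be a ball. There are $\beta\in(1/2,1)$ and $s_0\in(0,1)$ such that
\begin{equation}\label{eq:loja}
\psi(\theta)\le s^{-\beta}\,\Gamma^2\qquad\text{whenever $\theta\in S$ and $s=\err_f(\theta)-c\in(0,s_0)$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $M(s)$ be the supremum of $\psi/\Gamma^2$ over all $\theta\in S$ with $\err_f(\theta)=c+s$ and $\psi>0$, where $\sup\emptyset=0$. The function $\min\{M(s),1/s\}$ is semialgebraic. Near zero, it therefore vanishes or is asymptotic to a multiple of a power of $s$. If \eqref{eq:loja} fails for all $\beta$ and $s_0$, this power is $s^{-1}$. We can then choose a semialgebraic curve $\theta(s)\in S$ with
\[
\err_f(\theta(s))=c+s,\qquad\psi\gtrsim\Gamma^2/s>0
\]
for all small $s$. By \eqref{eq:chain} and semialgebraicity, $1\le\Gamma|\theta'(s)|$ for all small $s$.

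If the curve is bounded as $s\to0$, its Puiseux expansion gives $|\theta'|=o(1/s)$. But $\psi\le\Gamma$ implies $\Gamma\lesssim s$, a contradiction. If the curve is unbounded, then $\psi=\Phi$, $\rho\to\infty$ and $|\theta'|\lesssim|\theta|/s$. Hence $s\lesssim E$ and
\[
-\la r,N\ra=\rho\Phi\gtrsim E^2/s\gtrsim E .
\]
So the curve contains an escaping sequence, contrary to Proposition~\ref{prop:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By \eqref{eq:chain}, the error decreases to a limit $c$, and $s_t=\err_f(\Theta_t)-c$ satisfies $\dot s_t=-\Gamma^2$. If $s_t=0$ for some $t$, the trajectory is constant from then on. So assume $s_t>0$ for all $t$. The quantities $|z_i|^2-a_i^2$ are conserved, so the trajectory stays in some $\cB_b$. By \eqref{eq:radial} and Lemma~\ref{lem:loja}, for almost all large $t$,
\[
\frac{\mathrm d}{\mathrm dt}\log\rho\le2\Phi\le2s_t^{-\beta}\Gamma^2=-\frac2{1-\beta}\,\frac{\mathrm d}{\mathrm dt}s_t^{1-\beta}.
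\]
Hence the trajectory is bounded.

Now apply Lemma~\ref{lem:loja} with $\psi=\Gamma$, and let $\beta$ be the new exponent. For large $t$ we get $\int_t^\infty\Gamma\dd t'\le s_t^{1-\beta}/(1-\beta)$ and $\dot s_t\le-s_t^{2\beta}$. Thus $\Theta_t$ converges and $s_t\lesssim t^{-1/(2\beta-1)}$, which gives both rates. Finally, $|\cG_f|$ is lower semicontinuous: its $z_i$-component, $i\ge1$, is continuous where $z_i\ne0$ and vanishes where $z_i=0$, and the other components are continuous. Since $\liminf_{t\to\infty}\Gamma=0$, the limit is stationary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $\gamma_k=\gamma k^{-\kappa}$ with $\gamma\le1$, $G_k=G(\theta_k,X_k,Y_k)$, $\xi_k=G_k-\cG_f(\theta_k)$ and $L_k=\err_f(\theta_k)$. Let $\rho_k$ and $\Gamma_k$ be the values of $\rho$ and $\Gamma$ at $\theta_k$. The $\xi_k$ are martingale differences. Since $\kappa>6/7$, we can fix $\nu>1-\kappa$ with $3\kappa-4\nu>2$. Put $\delta_k=k^{1-2\kappa+4\nu}$. Then $\delta_k\to0$ and
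\begin{equation}\label{eq:delta}
\sum_{i\ge k}\gamma_i^2\,i^{4\nu}\lesssim\delta_k,\qquad
\sum_k\gamma_k\delta_k^\beta<\infty\quad\text{for all $\beta<1$ close to $1$.}
\end{equation}

\underline{Step 1:} A deterministic growth bound.

Let $|Y_k|\le M$ and $e_k=\fN^{\theta_k}(X_k)-Y_k$. There is a constant $C_0$ with $|G_k|^2\le C_0e_k^2\rho_k$. Also, $\nabla\rho\cdot G_k=2e_k\fN^{\theta_k}(X_k)\ge e_k^2-M^2$. Therefore
\[
\rho_{k+1}\le\rho_k+\gamma_kM^2-\gamma_ke_k^2(1-C_0\gamma_k\rho_k).
\]
Let $\gamma$ be so small that $C_0(\gamma\rho_1+M^2\sum_i\gamma_i^2)\le1$. By induction,
\[
\rho_k\le\rho_1+M^2\sum_{i<k}\gamma_i\lesssim k^\nu .
\]
Hence $|G_k|^2+|\xi_k|^2\lesssim k^{3\nu}$ and $\sum_k\gamma_k^2|G_k|^2\lesssim\gamma^2$, with deterministic constants independent of $\gamma$. In step $k$, the quantity $|z_i|^2-a_i^2$ changes by at most $\gamma_k^2|G_k|^2$, because the first-order terms cancel. For small $\gamma$, these quantities thus stay in a compact subset of $(0,\infty)$, and all steps have length at most one.

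\underline{Step 2:} Decrease of the error.

Let $\theta$ satisfy $|a_i|<|z_i|$ for all $i\ge1$, and let $|u|\le1$. Then $|\fN^{\theta+u}-\fN^\theta|\lesssim\rho^{1/2}|u|$ and $|r|\lesssim\rho$ on $\Omega$. Since $\mu(\{x\colon|z_i(x)|\le t\})\lesssim t/|z_i|$, the difference $\fN^{\theta+u}-\fN^\theta$ deviates from its linearization by $O(|u|^2)$ in $L^1(\mu)$. Consequently,
\[
\err_f(\theta+u)\le\err_f(\theta)+\cG_f(\theta)\cdot u+O(\rho|u|^2),
\]
and
\begin{equation}\label{eq:descent}
L_{k+1}\le L_k-\gamma_k\Gamma_k^2-\gamma_k\cG_f(\theta_k)\cdot\xi_k+O(\gamma_k^2k^{4\nu}).
\end{equation}
Let $t_k=c_0k^{\kappa-3\nu}$ with a small constant $c_0>0$, and note that $\kappa>3\nu$. By Hoeffding's lemma, for every $k$ the process
\[
\exp\Bigl(t_k\sum_{i=k}^{l-1}\bigl(-\gamma_i\cG_f(\theta_i)\cdot\xi_i-\tfrac12\gamma_i\Gamma_i^2\bigr)\Bigr),\qquad l\ge k,
\]
is a supermartingale. By the maximal inequality, the sum in the exponent ever exceeds $\delta_k$ with probability at most $\exp(-c_0k^{1-\kappa+\nu})$. The Borel--Cantelli lemma, \eqref{eq:delta} and \eqref{eq:descent} show that almost surely, for all large $k$ and all $l>k$,
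\[
L_l\le L_k-\frac12\sum_{i=k}^{l-1}\gamma_i\Gamma_i^2+O(\delta_k).
\]
Hence $L_k$ converges to a random limit $c$. With $s_k=L_k-c$,
\begin{equation}\label{eq:tail}
\Sigma_k:=\sum_{i\ge k}\gamma_i\Gamma_i^2\le2s_k+O(\delta_k).
\end{equation}
By Step 1, the martingales $\sum_k\gamma_k\xi_k$ and $\sum_k\gamma_k\rho_k^{-1}\nabla\rho(\theta_k)\cdot\xi_k$ are bounded in $L^2$, so they converge almost surely. We fix an outcome with all these properties.

\underline{Step 3:} Boundedness and convergence.

Let $(\psi,S)$ be as in Lemma~\ref{lem:loja}, and assume that all iterates lie in $S$. We claim that
\begin{equation}\label{eq:sum}
\sum_k\gamma_k\psi(\theta_k)<\infty .
\end{equation}
Increase the exponent $\beta$ in \eqref{eq:loja} so that \eqref{eq:delta} applies. Let $k$ be large with $\Gamma_k>0$. If $s_k>\delta_k$, then $\Sigma_k\lesssim s_k$ by \eqref{eq:tail}, and \eqref{eq:loja} gives $\psi(\theta_k)\lesssim\Sigma_k^{-\beta}\Gamma_k^2$. If $s_k\le\delta_k$, then $\Sigma_k\lesssim\delta_k$ and
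\[
\psi(\theta_k)\le\Gamma_k\le\delta_k^\beta+\delta_k^{-\beta}\Gamma_k^2\lesssim\delta_k^\beta+\Sigma_k^{-\beta}\Gamma_k^2 .
\]
Since $\gamma_k\Gamma_k^2\Sigma_k^{-\beta}\le(\Sigma_k^{1-\beta}-\Sigma_{k+1}^{1-\beta})/(1-\beta)$, the claim follows from \eqref{eq:delta}.

By Step 1, the iterates lie in some $\cB_b$, so \eqref{eq:sum} holds for $\psi=\Phi$. Moreover,
\[
\log\rho_{k+1}-\log\rho_k\le2\gamma_k\Phi(\theta_k)-\gamma_k\rho_k^{-1}\nabla\rho(\theta_k)\cdot\xi_k+\gamma_k^2|G_k|^2 .
\]
Each of the three terms on the right-hand side gives a convergent series. Thus the iterates are bounded. Now \eqref{eq:sum} also holds for $\psi=\Gamma$. Together with the convergence of $\sum_k\gamma_k\xi_k$, this shows that $\theta_k$ converges. By Step 1, the limit has $z_i\ne0$ for all $i\ge1$, so $\cG_f$ is continuous there. Since $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k\Gamma_k<\infty$, the limit is stationary.
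\end{proof}

\begin{thebibliography}{LLWW26}

\bibitem[CJRR22]{CJRR22}
P.~Cheridito, A.~Jentzen, A.~Riekert, and F.~Rossmannek.
\newblock A proof of convergence for gradient descent in the training of artificial neural networks for constant target functions.
\newblock {\em J. Complexity}, 72:101646, 2022.

\bibitem[DDKL20]{DDKL20}
D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee.
\newblock Stochastic subgradient method converges on tame functions.
\newblock {\em Found. Comput. Math.}, 20(1):119--154, 2020.

\bibitem[DHL18]{DHL18}
S.~S. Du, W.~Hu, and J.~D. Lee.
\newblock Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced.
\newblock In {\em Neural Information Processing Systems}, volume~31, 2018.

\bibitem[DJK23]{DJK23}
S.~Dereich, A.~Jentzen, and S.~Kassing.
\newblock On the existence of minimizers in shallow residual ReLU neural network optimization landscapes.
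\newblock arXiv:2302.14690, 2023.

\bibitem[DK21]{DK21}
S.~Dereich and S.~Kassing.
\newblock Convergence of stochastic gradient descent schemes for {\L}ojasiewicz-landscapes.
\newblock arXiv:2102.09385, 2021.

\bibitem[DK23]{DK23}
S.~Dereich and S.~Kassing.
\newblock On the existence of optimal shallow feedforward networks with ReLU activation.
\newblock arXiv:2303.03950, 2023.

\bibitem[DoJK26]{DoJK26}
T.~Do, A.~Jentzen, and B.~Kuckuck.
\newblock On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials.
\newblock arXiv:2610.29211, 2026.

\bibitem[EJRW23]{EJRW23}
S.~Eberle, A.~Jentzen, A.~Riekert, and G.~S. Weiss.
\newblock Existence, uniqueness, and convergence rates for gradient flows in the training of artificial neural networks with ReLU activation.
\newblock {\em Electron. Res. Arch.}, 31(5):2519--2554, 2023.

\bibitem[GJL22]{GJL22}
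D.~Gallon, A.~Jentzen, and F.~Lindner.
\newblock Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks.
\newblock arXiv:2211.15641, 2022.

\bibitem[JR23]{JR23}
A.~Jentzen and A.~Riekert.
\newblock Convergence analysis for gradient flows in the training of artificial neural networks with ReLU activation.
\newblock {\em J. Math. Anal. Appl.}, 517(2):126601, 2023.

\bibitem[KGDJ25]{KGDJ25}
J.~Kranz, D.~Gallon, S.~Dereich, and A.~Jentzen.
\newblock SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures.
\newblock arXiv:2505.09572, 2025.

\bibitem[Kur98]{Kur98}
K.~Kurdyka.
\newblock On gradients of functions definable in o-minimal structures.
\newblock {\em Ann. Inst. Fourier}, 48(3):769--783, 1998.

\bibitem[Lin26]{Lin26}
K.~A. Lindsey.
\newblock The geometry of limits in ReLU function spaces.
\newblock arXiv:2610.33779, 2026.

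\bibitem[LLWW26]{LLWW26}
B.~Li, M.~Li, D.~Wu, and T.~Wang.
\newblock Gradient descent on two ReLU neurons: Global landscape and bifurcation dynamics.
\newblock arXiv:2610.42118, 2026.

\bibitem[{\L}oj63]{Loj63}
S.~{\L}ojasiewicz.
\newblock Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels.
\newblock In {\em Les \'equations aux d\'eriv\'ees partielles}, pages 87--89. CNRS, 1963.

\bibitem[Paw84]{Paw84}
W.~Paw{\l}ucki.
\newblock Le th\'eor\`eme de Puiseux pour une application sous-analytique.
\newblock {\em Bull. Polish Acad. Sci. Math.}, 32:555--560, 1984.

\bibitem[Poh65]{Poh65}
S.~I. Pohozaev.
\newblock Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$.
\newblock {\em Soviet Math. Dokl.}, 6:1408--1411, 1965.

\bibitem[Sha01]{Sha01}
A.~Yu. Shadrin.
\newblock The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture.
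\newblock {\em Acta Math.}, 187(1):59--137, 2001.

\bibitem[vdD98]{vdD98}
L.~van~den Dries.
\newblock {\em Tame Topology and O-minimal Structures}.
\newblock Cambridge University Press, 1998.

\bibitem[ZBGL26]{ZBGL26}
J.~P. Zimmermann, A.~Balakin, M.~Grillo, and G.~Loho.
\newblock Removing spurious minima for planar features by skip connections.
\newblock arXiv:2610.01728, 2026.

\end{thebibliography}

\end{document}
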